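# Unbalanced Graph Cuts Beyond the Lagrangian Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum size bounded capacity cut (MinSBCC) problem asks for an $s$-$t$ cut of capacity at most $B$ whose source side has the least possible size $k$. Hayrapetyan, Kempe, Pál and Svitkina showed how to find either a cut of capacity at most $B/\lambda$ and size at most $k$, or a cut of capacity at most $B$ and size at most $k/(1-\lambda)$. For every fixed $0<\lambda<1$, we give a randomized polynomial-time algorithm that lowers the last bound to $(1-\gamma)k/(1-\lambda)$ and keeps the other three. The gain is $\gamma=\Omega((\log k\log\log k)^{-1/4})$ in undirected graphs and $\gamma=\Omega((\log k)^{-1/2})$ in directed graphs.

We also show that little room is left in undirected graphs. A constant gain is NP-hard, by a reduction from a hardness result in a recent preprint of Bonnet. Any exponent smaller than $1/4$ would improve on the Arora–Rao–Vazirani ratio for balanced separators, in time $n^{O(\log\log n)}$.

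## 1 Introduction

Suppose that an infection starts at a known node of a network, and that a limited budget is available for removing links. We would like as few nodes as possible to remain reachable from the source. Hayrapetyan, Kempe, Pál and Svitkina [1] formalized this task as the MinSBCC problem. Their main theorem uses Lagrangian relaxation to obtain a $(\frac1\lambda,\frac1{1-\lambda})$-approximation, where the first factor applies to the capacity and the second to the size. Moreover, only one of the two factors is lost on any given instance. They observe that a better algorithm will probably have to go beyond their linear program. In this paper, we give such an algorithm and study how large the improvement can be.

**Our Results.** The input is an $n$-node graph $G=(V,E)$ with nonnegative integer capacities $c_e$ and node weights $w_v$, nodes $s$ and $t$, and a budget $B$. A *cut* is a set $S$ with $s\in S$ and $t\notin S$. Its weight is $w(S)$, and its capacity $\delta(S)$ is that of the edges leaving it. Unit weights give the original problem. We assume that some cut has capacity at most $B$, and let $k$ be the least weight of such a cut. Put $N=\max(16,\min(n,k))$. Logarithms are natural, and $\lambda$ is rational.

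For fixed $\lambda$, we give a randomized polynomial-time algorithm that returns either a $(\frac1\lambda,1)$-approximation or a $(1,\frac{1-\gamma}{1-\lambda})$-approximation (Theorem 1). Here, for a constant $c_0>0$,

$$\gamma=\begin{cases}c_0\,(\log N\log\log N)^{-1/4}&\text{if $G$ is undirected,}\\ c_0\,(\log N)^{-1/2}&\text{if $G$ is directed.}\end{cases}\tag{1}$$

The constant depends only on a lower bound for $\lambda(1-\lambda)$. We may therefore take $\lambda=1/(2-\gamma)$, which improves the $(2,2)$-approximation of [1] to $(2-\gamma,2-\gamma)$. Section 2 describes the algorithm, and Section 3 its rounding step.

Our rounding has distortion $D\approx\sqrt{\log N}$, so one might expect a gain of only $1/D$. The larger gain in undirected graphs arises as follows. If threshold rounding fails, then the relevant part of the graph carries only an $O(\gamma)$ fraction of the fractional cost. Furthermore, only an $O(\gamma)$ fraction of that part has to be cut off. The total cost is $O(D\gamma^2)$, which allows $\gamma\approx D^{-1/2}$.

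Section 4 gives a converse: a gain of $\gamma$ yields an $O(\gamma^{-2})$ pseudo-approximation for balanced separators, in time $n^{O(\log(1/\gamma))}$. Hence the exponent $1/4$ cannot be lowered without beating the $O(\sqrt{\log n})$ ratio of Arora, Rao and Vazirani [2] in quasi-polynomial time. Together with the recent preprints [3, 4], the reduction also shows that a constant gain is NP-hard. Our algorithm does not depend on these preprints.

**Related Work.** We know of no published improvement of the trade-off of [1] for constant $\lambda$. In undirected graphs, one can meet the size bound exactly while losing a factor $O(\log n)$ in capacity [5, 6], using Räcke's decompositions [7]. Bansal et al. [8] give bicriteria algorithms for the related small-set expansion problem. These results all lose an unbounded factor in capacity. A guarantee of the same form as in [1] was obtained for network flow interdiction by Burch et al. [9].

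We build on several known ideas. Karakostas [10] used the structure theorem of [2] to gain $\Theta(1/\sqrt{\log n})$ over the linear programming ratio for vertex cover. Our directed rounding is in the same spirit, and uses the directed distances of Agarwal et al. [11]. The closest precedent for the undirected algorithm is due to Arora, Ge and Sinop [12], who find either a near-optimal sparsest cut or a small sparse set. We obtain a similar dichotomy by combining subspace enumeration [13, 14] with the choice of a high-entropy semidefinite solution, a device used in list-decodable regression [15, 16]. The random partition in Section 3.1 has the same distortion as the orthogonal separators of [17, 8].

## 2 A Bicriteria Approximation Algorithm

The cases $B=0$ and $k=0$ are solved exactly by a reachability or minimum cut computation. For now we assume that $k$ is known, and we divide all capacities by $B$ and all weights by $k$. Fix a cut $S^*$ with $\delta(S^*)\le1$ and $w(S^*)\le1$. An undirected edge is regarded as two opposite arcs.

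Let $\mu=1-\lambda$, fix a constant $0<\beta\le\lambda\mu/4$, and put

$$a=\frac1\lambda,\qquad b=\frac{1-\gamma}{\mu},\qquad \kappa=10^{-5}\beta^2,\qquad r=\Big\lceil\frac{2}{\beta\kappa\gamma}\Big\rceil .$$

Except in running times, the hidden constants in Sections 2 and 3 depend only on $\beta$. We take $c_0$ sufficiently small in terms of $\beta$. In particular $\gamma\le\beta\kappa/2$, and so $b>1$. A cut $S$ is *good* if either $\delta(S)\le a$ and $w(S)\le1$, or $\delta(S)\le1$ and $w(S)\le b$. Our goal is to find a good cut.

### 2.1 Threshold Rounding

Let $x\in[0,1]^V$ with $x_s=1$ and $x_t=0$. Its *level sets* are the cuts $S_\theta=\{v:x_v>\theta\}$ for $0\le\theta<1$. Writing $z_+=\max(z,0)$, we have

$$w(x):=\sum_v w_vx_v=\int_0^1w(S_\theta)\,d\theta,\qquad \delta(x):=\sum_{(u,v)\in E}c_{uv}(x_u-x_v)_+=\int_0^1\delta(S_\theta)\,d\theta .$$

We call $x$ *stuck* if none of its level sets is good. For a stuck $x$, let $[0,q)$ be the set of $\theta$ with $w(S_\theta)>b$, and let $[1-p,1)$ be the set of $\theta$ with $w(S_\theta)\le1$. Put $\sigma=p+q\le1$. The level sets then obey the following lower bounds.

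| range of $\theta$ | $w(S_\theta)\ge$ | $\delta(S_\theta)\ge$ |
|---|---|---|
| $[0,q)$ | $b$ | $0$ |
| $[q,1-p)$ | $1$ | $1$ |
| $[1-p,1)$ | $0$ | $a$ |

Let $\Delta_w$ and $\Delta_\delta$ be the integrals of the amounts by which $w(S_\theta)$ and $\delta(S_\theta)$ exceed these bounds. Thus $w(x)=1-\sigma+bq+\Delta_w$ and $\delta(x)=1-\sigma+ap+\Delta_\delta$, which gives

$$\mu\, w(x)+\lambda\,\delta(x)=1-\gamma q+\mu\Delta_w+\lambda\Delta_\delta.\tag{2}$$

Let $\underline{x}_v$ be the largest of $0,q,1-p$ that is at most $x_v$. For $\theta<1-p$, the level set of $\underline x$ at $\theta$ is a level set of $x$ from the same row of the table. Hence $w(\underline x)\ge1-\sigma+bq$, and

$$\sum_v w_v(x_v-\underline{x}_v)\le\Delta_w.\tag{3}$$

### 2.2 A Semidefinite Programming-Based Algorithm

The algorithm maintains a guess $A\subseteq V$ for $S^*$ and an error bound $\epsilon$. The pair $(A,\epsilon)$ is *valid* if $w(A\triangle S^*)\le\epsilon$. The variables of our relaxation are a vector $x$ and a symmetric matrix $M$, both indexed by $V$. We write

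$$\Sigma=M-xx^{\top},\qquad d(u,v)=x_u+x_v-2M_{uv}.$$

Let $y_v=1-x_v$ for $v\in A$ and $y_v=x_v$ otherwise. Write $u\sim v$ if $A$ contains both or neither of $u$ and $v$. The constraints are

$$\Sigma\succeq0,\quad M_{vv}=x_v\ \ (v\in V),\quad x_s=1,\quad x_t=0,\quad d\text{ obeys the triangle inequality},\tag{4}$$

$$w(x)\le1,\qquad \sum_{(u,v)\in E}c_{uv}\,\frac{d(u,v)+x_u-x_v}{2}\le1,\tag{5}$$

$$\sum_v w_vy_v\le\epsilon,\qquad \sum_{u\sim v}w_u\,(y_v-d(u,v))_+\le\epsilon\, y_v\ \ (v\in V).\tag{6}$$

They define a convex set. If $(A,\epsilon)$ is valid, this set contains $(x^*,x^*x^{*\top})$, where $x^*$ is the indicator vector of $S^*$. Indeed, at this point the last sum vanishes for $v\notin A\triangle S^*$, and otherwise counts only nodes of $A\triangle S^*$.

For a feasible solution, $M\succeq0$, so $d$ is a semimetric of negative type. Since $d(v,t)=x_v$, we have $|x_u-x_v|\le d(u,v)$. The second constraint of (5) therefore reads

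$$\delta(x)+\Delta_0\le1,\qquad\text{where }\ \Delta_0=\tfrac12\sum_{(u,v)\in E}c_{uv}\big(d(u,v)-|x_u-x_v|\big)\ge0 .$$

Let $\tau=\epsilon/(2000r)$, and let $Q$ be the matrix with entries $\sqrt{w_uw_v}\,\Sigma_{uv}/\tau$. In terms of its eigenvalues $\eta_i\ge0$, define

$$\Psi=\log\det(I+Q),\qquad \operatorname{rk}=\sum_i\frac{\eta_i}{1+\eta_i}.$$

The function $\Psi$ is concave in $(x,M)$, because $\Sigma$ is concave in the semidefinite order and $\log\det$ is monotone and concave.

**Algorithm 1** Search$(A,\epsilon)$, first called with $A=\emptyset$ and $\epsilon=1$

1. Find a solution of (4)–(6) for which $\Psi$ is within $1$ of its maximum. If there is none, return.
2. If a level set of $x$ is good, output it and stop.
3. If $\epsilon>\gamma/4$ and $\operatorname{rk}<r$, call Search$(A',\epsilon/2)$ for each $A'$ in the list of Lemma 2.
4. Otherwise, compute the set $U$ of Lemma 3 and round as in Section 3. If this gives a good cut, output it and stop.

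**Theorem 1.** *For every fixed $0<\lambda<1$, there is a randomized polynomial-time algorithm that, with high probability, outputs a cut $S$ satisfying one of the following, in the original units and with $\gamma$ as in (1):*

1. *$\delta(S)\le\frac1\lambda B$ and $w(S)\le k$;*
2. *$\delta(S)\le B$ and $w(S)\le\frac{1-\gamma}{1-\lambda}\,k$.*

*Proof.* We use Lemmas 2–5 below. The first call is valid, and by Lemma 2 every valid call that branches has a valid child. So some valid call ends in Step 2 or Step 4. In the latter case, Lemmas 3–5 give a good cut with probability at least $1/2$. The recursion has depth $O(\log(1/\gamma))$ and degree $2^{O(r)}$, where $r=O(\sqrt{\log N})$. It therefore makes $N^{o(1)}$ calls. Repetition makes the failure probability exponentially small.

This argument applies with any integer $k'\ge k$ in place of $k$. Binary search finds a $k'\ge1$ at which the algorithm succeeds, such that either $k'=1$ or the algorithm failed at $k'-1$. With high probability $k'\le k$. As $\gamma$ is nonincreasing in $k$, the cut found at $k'$ satisfies the theorem. ■

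*Precision.* We ignore numerical error in what follows. To justify this, relax (5) and (6) by an exponentially small $\zeta$. Mixing $S^*$ with a tiny multiple of a uniformly random cut gives a relative interior point, so the ellipsoid method carries out Step 1 on valid calls. Scaled weights are multiples of $1/k$, so a stuck solution has $(1-p)(1+1/k)\le1+\zeta$, and hence $\sigma=\Omega(1/k)$. Thus $\zeta$ is negligible compared with $\gamma\sigma$, and the slack in our constants absorbs it. Whether a cut is good is always tested exactly.

### 2.3 Analysis of the Search

We first show that a stuck solution is concentrated around two thresholds. Put $m_v=\min(x_v,1-x_v)$, and define

$$h=\gamma\sigma/\kappa,\qquad \rho=\kappa\sigma,\qquad W=\{v: x_v\in[q,q+h]\cup[1-p,1-p+h]\}.$$

Note that $h\le\beta\sigma/2$.

**Lemma 1.** *Let $(x,M)$ be feasible and $x$ stuck. Then:*

(a) *$\sigma>0$ and $p,q\ge2\beta\sigma$;*

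(b) *$\Delta:=\Delta_w+\Delta_\delta+\Delta_0\le\gamma\sigma/\beta$;*

(c) *$\frac12\le w(W)\le\frac1\beta$, and $\beta\sigma\le m_v\le\sigma$ for all $v\in W$;*

(d) *$\sum_{v\notin W}w_vm_v\le2\kappa\sigma/\beta$.*

*Proof.* If $\sigma=0$, then every level set has weight more than $1$, contradicting $w(x)\le1$. From $w(x)\le1$ and $\delta(x)\le1$ we get $bq\le\sigma$ and $ap\le\sigma$. Hence $q\ge\mu\sigma$ and $p\ge(1-1/b)\sigma\ge\lambda\sigma/2$, proving (a).

By (2) and (5), $\mu\Delta_w+\lambda(\Delta_\delta+\Delta_0)\le\gamma q$. This implies (b).

The set $L=\{v:x_v\ge q\}$ is the smallest level set in the first row of the table. So $b\le w(L)\le b+\Delta/q\le1/\beta$. It contains $W$, and every $v\in L\setminus W$ has $x_v-\underline x_v>h$. By (3), $w(L\setminus W)\le\Delta/h\le\kappa/\beta$. This gives the bounds on $w(W)$. A node of $W$ has $x_v\ge q$ and $1-x_v\ge p-h$, and it also has $x_v\le q+h$ or $1-x_v\le p$. This proves (c).

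Finally, $m_v\le x_v-\underline x_v$ outside $L$, and $m_v\le\sigma+x_v-\underline x_v$ inside $L$. The sum in (d) is therefore at most $\Delta+\sigma\,w(L\setminus W)\le2\kappa\sigma/\beta$. ■

Since $m_v\le y_v$, parts (c) and (d) together with (6) give

$$\frac{\beta\sigma}{2}\le\sum_vw_vm_v\le\min\Big(\epsilon,\frac{2\sigma}{\beta}\Big).\tag{7}$$

Next, we show that a solution of low rank lets us refine the guess.

**Lemma 2.** *If the solution of Step 1 has $\operatorname{rk}<r$, one can list $2^{O(r)}$ sets $A'$ in time $2^{O(r)}$ times a polynomial, so that if $(A,\epsilon)$ is valid, then some $(A',\epsilon/2)$ is valid.*

*Proof.* Assume that $(A,\epsilon)$ is valid, and let $g_v=\sqrt{w_v}\,(x^*_v-x_v)$. Then $\|g\|^2\le\sum_vw_v|x_v^*-x_v|\le2\epsilon$.

Mix $(x,M)$ and $(x^*,x^*x^{*\top})$ with coefficients $1-1/r$ and $1/r$. The result is feasible, and its matrix $Q$ is

$$\Big(1-\frac1r\Big)\Big(Q+\frac{gg^\top}{r\tau}\Big).$$

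Its value of $\Psi$ exceeds ours by at most $1$. By the formula for the determinant of a rank-one update,

$$1\ \ge\ \sum_i\log\Big(1-\frac{\eta_i}{r(1+\eta_i)}\Big)+\log\Big(1+\frac{g^\top(I+Q)^{-1}g}{2r\tau}\Big).$$

The sum is at least $-2\operatorname{rk}/r\ge-2$. Hence $g^\top(I+Q)^{-1}g\le2(e^3-1)r\tau\le\epsilon/50$.

Let $F$ be the span of the eigenvectors of $Q$ with $\eta_i>1$. Then $\dim F\le2r$, and the squared distance from $g$ to $F$ is at most $\epsilon/25$. Using a grid, enumerate a $(\sqrt\epsilon/4)$-net of the ball of radius $2\sqrt\epsilon$ in $F$, with $2^{O(r)}$ points. For each point $g'$, list the set

$$A'=\{v:\ w_v>0,\ x_v+g'_v/\sqrt{w_v}>1/2\}.$$

Some point has $\|g-g'\|^2\le\epsilon/25+\epsilon/16\le\epsilon/8$. Each $v\in A'\triangle S^*$ contributes at least $w_v/4$ to this quantity, so $w(A'\triangle S^*)\le\epsilon/2$. ■

In the remaining cases, many nodes are far from each other. Call a set $U\subseteq W$ of positive-weight nodes *spread* if:

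- $w(U)\ge\kappa$;
- for one $\theta_0\in\{q,1-p\}$, all $v\in U$ have $x_v\in[\theta_0,\theta_0+h]$;
- for each $v\in U$, the nodes $u\in U$ with $d(u,v)\le\rho$ have total weight at most $\gamma$.

Positive weights are at least $1/k$, so Lemma 1(c) gives $|U|\le N/\beta$.

**Lemma 3.** *Let $(x,M)$ be feasible and $x$ stuck. If $\epsilon\le\gamma/4$ or $\operatorname{rk}\ge r$, then a spread set can be found in polynomial time.*

*Proof.* It suffices to find $U_0\subseteq W$ of weight at least $2\kappa$ with the third property. We then keep the heavier of its two windows and discard the nodes of weight zero.

Suppose that $\epsilon\le\gamma/4$, and let $U_0$ be the heavier of $W\cap A$ and $W\setminus A$. Its weight is at least $1/4$. Each $v\in U_0$ has $y_v\ge m_v\ge2\rho$. So each $u\in U_0$ with $d(u,v)\le\rho$ contributes at least $w_uy_v/2$ to the last sum in (6). These nodes weigh at most $2\epsilon\le\gamma$ in total.

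Now suppose that $\operatorname{rk}\ge r$. Choose vectors $\psi_v$ with Gram matrix $\Sigma$. Put $C=\sum_vw_v\psi_v\psi_v^\top$ and $\varphi_v=(I+C/\tau)^{-1/2}\psi_v$. This linear map is a contraction, so

$$\|\varphi_v\|^2\le x_v(1-x_v)\le m_v,\qquad\|\varphi_u-\varphi_v\|^2\le d(u,v).$$

The matrices $C$ and $\tau Q$ have the same nonzero eigenvalues. Hence $\sum_vw_v\varphi_v\varphi_v^\top\preceq\tau I$, and by (7),

$$\frac{2\sigma}\beta\ \ge\ \sum_vw_v\|\varphi_v\|^2=\tau\operatorname{rk}\ \ge\ \tau r=\frac{\epsilon}{2000}\ \ge\ \frac{25\kappa\sigma}{\beta}.\tag{8}$$

Let $U_0=\{v\in W:\|\varphi_v\|^2\ge4\rho\}$. By Lemma 1, the nodes outside $W$ contribute at most $2\kappa\sigma/\beta$ to the sum in (8). Those of $W\setminus U_0$ contribute at most $4\kappa\sigma/\beta$, and those of $U_0$ at most $\sigma w(U_0)$. Thus $w(U_0)\ge2\kappa$.

If $v\in U_0$ and $d(u,v)\le\rho$, then the component of $\varphi_u$ in the direction of $\varphi_v$ is at least $\sqrt\rho$. For fixed $v$, such nodes $u$ therefore weigh at most $\tau/\rho$ in total. By (8), $\tau/\rho\le2/(\beta\kappa r)\le\gamma$. ■

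## 3 Rounding a Spread Set

Throughout this section, $(x,M)$ is feasible, $x$ is stuck, and $U$ is spread. A pair $u,v\in U$ is *far* if $d(u,v)>\rho$. We use two known results.

**Fact 1** (Arora, Lee and Naor [18, Theorem 3.1], combining [2, 19, 20]). *There are absolute constants $C_1\ge1$ and $p_0>0$ with the following property. Given a finite semimetric space $(U,d)$ of negative type and $\rho>0$, one can sample $Z\subseteq U$ in randomized polynomial time so that, whenever $d(u,v)\ge\rho$,*

$$\Pr\Big[u\in Z\text{ and }d(v,Z)\ge\rho\big/\big(C_1\sqrt{\log|U|}\big)\Big]\ge p_0 .$$

**Fact 2** (Charikar et al. [21]). *Given a finite subset of $\mathbb R^j$ and $z>0$, one can efficiently sample a partition into parts of Euclidean diameter at most $z$ that separates any two points $u,v$ with probability $O(\sqrt j\,\|u-v\|/z)$.*

Apply Fact 1 to $U$, and put $\ell=\rho/(C_1\sqrt{\log(N/\beta)})\le\rho$. For independent samples $Z_1,Z_2,\dots$, define $f_i(v)=\min(d(v,Z_i),\ell)$ for all $v\in V$. Each $f_i$ is 1-Lipschitz with respect to $d$, and

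$$\Pr\big[\,|f_i(u)-f_i(v)|=\ell\,\big]\ge p_0\qquad\text{for every far pair }u,v.\tag{9}$$

### 3.1 Undirected Graphs

We start from a level set that is cheap but slightly too heavy, and remove a few random clusters from it.

**Lemma 4.** *If $G$ is undirected and $\gamma=c_0(\log N\log\log N)^{-1/4}$, a good cut can be found in polynomial time with probability at least $1/2$.*

*Proof.* By averaging over $\theta<q$, some level set $P\supseteq U$ satisfies

$$w(P)\le b+\gamma/\beta^2,\qquad\delta(P)\le\gamma/\beta^2\le1/2,\tag{10}$$

since $\Delta/q\le\gamma/\beta^2$.

*Isolating $U$.* We have $\Delta\le h$, and the capacity bounds in the table are at most $a$. So every interval of thresholds of length $h$ contains a level set of capacity at most $a+1$. Choose such thresholds $\theta'\in[\theta_0-h,\theta_0)$ and $\theta''\in[\theta_0+h,\theta_0+2h)$. By Lemma 1(a), both lie in $(0,1)$. The set $R=S_{\theta'}\setminus S_{\theta''}$ contains $U$ and avoids $s$. Since $G$ is undirected, $\delta(R)\le2a+2$. Summing over the undirected edges inside $R$,

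$$\sum_{\{u,v\}\subseteq R}c_{uv}\,d(u,v)\le\Delta_0+\int_{\theta'}^{\theta''}\delta(S_\theta)\,d\theta\le\Delta_0+3ah+\Delta_\delta\le(3a+1)h.\tag{11}$$

*Partitioning $R$.* We construct a random partition of $R$ with two properties:

- a far pair lies in one part with probability at most $\gamma$;
- any $u,v\in R$ are separated with probability at most $D\,d(u,v)/\rho$, where $D=O(\sqrt{\log N\log(1/\gamma)})$.

The map $j^{-1/2}(f_1,\dots,f_j)$ into Euclidean space is 1-Lipschitz. By (9) and the Chernoff bound, for a suitable $j=O(\log n)$, with probability at least $0.9$ it puts every far pair at distance at least $\ell'=\ell\sqrt{p_0/2}$. We condition on this event.

Compose the map with a $j'\times j$ matrix of independent centered Gaussians of variance $1/j'$. In expectation, no distance grows. For a suitable $j'=O(\log(1/\gamma))$, any given positive distance shrinks to half or less with probability at most $\gamma$. Fact 2 with $z=\ell'/2$ now gives both properties.

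*Removing clusters.* Select each part independently with probability $\pi=\gamma/\kappa^2$, and let $T$ be the union of the selected parts. The variable $X=w(T\cap U)$ has mean $\pi w(U)$, and

$$\operatorname{Var}X\le\pi\sum_{u,v\in U}w_uw_v\Pr[u,v\text{ in one part}]\le\pi\, w(U)\big(\gamma+\gamma\, w(U)\big)\le\frac{2\gamma}\beta\,\pi\, w(U).$$

By Chebyshev's inequality, $X<\pi w(U)/2$ has probability at most $8\gamma/(\beta\pi\kappa)=8\kappa/\beta\le0.1$. Otherwise $X\ge\gamma/(2\kappa)\ge\gamma/\beta^2$.

An edge leaving $R$ is cut by $T$ with probability $\pi$. An edge $\{u,v\}$ inside $R$ is cut with probability at most $2\pi D\,d(u,v)/\rho$. By (11) and $h/\rho=\gamma/\kappa^2$,

$$\mathbb E\,\delta(T)\le\pi(2a+2)+2\pi D(3a+1)h/\rho=O(\gamma+D\gamma^2).$$

For our choice of $\gamma$, we have $D\gamma^2=O(c_0^2\sqrt{\log(1/c_0)})$. So $\mathbb E\,\delta(T)\le1/20$ when $c_0$ is small, and then $\delta(T)>1/2$ has probability at most $0.1$.

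If none of the three failures occurs, (10) shows that the cut $P\setminus T$ has weight at most $b$ and capacity at most $\delta(P)+\delta(T)\le1$. ■

### 3.2 Directed Graphs

In a directed graph, the arcs that enter a level set may be expensive, so we cannot isolate $U$ as above. Instead, we perturb $x$ and round by thresholds again.

**Lemma 5.** *If $\gamma=c_0(\log N)^{-1/2}$, then in any directed graph a good cut can be found in polynomial time with probability at least $1/2$.*

*Proof.* Let $j$ be a constant with $(1-p_0)^j\le1/48$. Draw $\xi_1,\dots,\xi_j$ independently and uniformly from $[0,1]$, and put

$$f(v)=\min\Big(m_v,\ \frac1j\sum_{i=1}^j\xi_if_i(v)\Big),\qquad x^\pm=x\pm f.$$

Then $x^\pm\in[0,1]^V$, $x^\pm_s=1$ and $x^\pm_t=0$. We test all level sets of $x^+$ and $x^-$.

The function $f$ is 1-Lipschitz. For any $u,v$, we thus have

$$(x^+_u-x^+_v)_++(x^-_u-x^-_v)_+=x_u-x_v+\max\big(|x_u-x_v|,|f(u)-f(v)|\big)\le x_u-x_v+d(u,v).$$

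By (5), $\delta(x^+)+\delta(x^-)\le2$ and $w(x^+)+w(x^-)\le2$.

Suppose that both vectors are stuck, and mark their parameters from Section 2.1 by superscripts. Since $x^\pm\le2x$, we have $q^\pm\le2q$. Adding the two instances of (2) gives $\mu\Delta_w^+\le4\gamma q$, and so $\Delta_w^+\le\gamma\sigma/\beta$. Put $h'=2\gamma\sigma/(\beta\kappa)$. By (3), at least half the weight of $U$ has its $x^+$-value in one of three intervals of length $h'$.

Let $Y$ be the probability that $|x^+_u-x^+_v|\le h'$ when $u$ and $v$ are drawn independently from $U$ in proportion to their weights. We have shown that failure implies $Y\ge1/12$.

It remains to bound $\mathbb E\,Y$. The drawn pair is far except with probability $\gamma/\kappa$. On $U$ we have $m_v\ge\ell$, so there $f=\frac1j\sum_i\xi_if_i$. For a far pair, (9) shows that with probability at least $47/48$ some $i\le j$ has $|f_i(u)-f_i(v)|=\ell$. Conditioned on everything but $\xi_i$, the difference $x^+_u-x^+_v$ is then uniform on an interval of length $\ell/j$. Therefore

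$$\mathbb E\,Y\le\frac\gamma\kappa+\frac1{48}+\frac{2h'j}{\ell}=\frac1{48}+O(\gamma\sqrt{\log N})\le\frac1{24}$$

for small $c_0$. By Markov's inequality, we fail with probability at most $1/2$. ■

## 4 Limits on the Gain

We say that an algorithm has *gain* $\gamma$ if, on undirected instances with unit weights, it finds a cut of capacity at most $B/\lambda$ and size at most $(1-\gamma)k/\mu$. It may violate both constraints at once. In this section $\gamma$ is a free parameter, and we no longer normalize $B$ and $k$.

Let $H$ be an undirected capacitated graph on a set $X$ of $n\ge2$ nodes. We write $\nu(Z)$ for the density of a set $Z$ in its ground set. The *sparsity* of a nonempty $Z\subsetneq X$ is $\delta_H(Z)/(\nu(Z)(1-\nu(Z)))$. Let $\Phi^*$ be the least sparsity of a set with $1/8\le\nu(Z)\le1/2$.

**Lemma 6.** *Let $0<\gamma\le\lambda$ and $j=\lceil8\log(8/(\mu\gamma))\rceil$. Given an algorithm with gain $\gamma$ on instances with $n^j+2$ nodes, one can find a set of sparsity at most $32\Phi^*/(\mu\gamma^2)$. The number of calls and the additional time are polynomial in $n^j$ and the input length.*

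*Proof.* If $\Phi^*=0$, we return a connected component of the edges of positive capacity. Otherwise, by trying powers of two, we may assume that we know $\phi\in[\Phi^*,2\Phi^*]$. Put $K=\mu\gamma/(8\phi)$ and $B=\lambda-\mu\gamma/8$.

The instance consists of $X^j$, a source $s$ joined to every tuple with capacity $n^{-j}$, and an isolated sink. Two tuples that differ in exactly one coordinate, where they form an edge $e$ of $H$, are joined with capacity $Kc_e\,n^{1-j}$.

For $Y\subseteq X^j$, let $Y_i\subseteq X$ be the random section obtained by fixing all coordinates except the $i$-th uniformly at random. Then

$$\delta(Y\cup\{s\})=1-\nu(Y)+K\,I(Y),\qquad\text{where }I(Y)=\sum_{i=1}^j\mathbb E\,\delta_H(Y_i).$$

Let $Z$ attain $\Phi^*$, and put $z=\nu(Z)$. Membership in $Z$ assigns to each tuple a pattern in $\{0,1\}^j$. The tuples with a given pattern have density at most $(7/8)^j\le\mu\gamma/8$. So some lexicographic initial segment of the patterns defines a set $Y$ with

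$$\mu(1+\gamma/4)\le\nu(Y)\le\mu(1+3\gamma/8).$$

Each section $Y_i$ is one of $\emptyset$, $X$, $Z$ and $X\setminus Z$. The last two cases require the first $i-1$ bits to agree with the last pattern of the segment. Hence

$$I(Y)\le\delta_H(Z)\sum_{i\ge1}(1-z)^{i-1}=\delta_H(Z)/z\le\phi .$$

It follows that $\delta(Y\cup\{s\})\le B$. Since $n^{-j}\le\mu\gamma/8$, we get $k\le|Y|+1\le\mu(1+\gamma/2)n^j$.

Let $Y'\cup\{s\}$ be the cut returned by the algorithm. Its size bound gives $1-\nu(Y')\ge\gamma/2$. Its capacity is at most $B/\lambda<1$, which gives $K\,I(Y')<\nu(Y')$. Using the Efron–Stein inequality [22] in the last step,

$$\sum_i\mathbb E\,\delta_H(Y'_i)<\frac{2}{K\gamma}\,\nu(Y')\big(1-\nu(Y')\big)\le\frac{2}{K\gamma}\sum_i\mathbb E\,\nu(Y'_i)\big(1-\nu(Y'_i)\big).$$

So some section has sparsity below $2/(K\gamma)\le32\Phi^*/(\mu\gamma^2)$, and we find it by enumeration. ■

An *$R$-pseudo-approximation for Balanced Separator* finds a bipartition with at least $n/8$ nodes on each side. Its capacity must be at most $R$ times that of every bipartition with at least $n/4$ nodes on each side.

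A *carving* of a graph is a tree of maximum degree three whose leaves are the nodes of the graph. Every tree edge defines a bipartition, and the width of the carving is the largest number of graph edges crossing one of these. The *carving-width* is the least width of a carving. We use the following result from a preprint.

**Fact 3** (Bonnet [3], building on [4]). *It is NP-hard to approximate the carving-width of cubic graphs within any constant factor.*

**Theorem 2.** *Fix $0<\lambda<1$ and $\alpha\ge0$. Suppose that a polynomial-time algorithm has gain $\Omega((\log n)^{-\alpha})$ on $n$-node instances.*

(a) *Balanced Separator has an $O((\log n\log\log n)^{2\alpha})$-pseudo-approximation running in time $n^{O(\log\log n)}$. For $\alpha<1/4$, this ratio is $o(\sqrt{\log n})$.*

(b) *If $\alpha=0$, then by Fact 3, $\mathrm P=\mathrm{NP}$.*

*If the algorithm is randomized, so is the one in (a), and (b) gives $\mathrm{NP}\subseteq\mathrm{BPP}$.*

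*Proof.* Suppose that a bipartition of capacity $\phi$ has at least $n/4$ nodes on each side. Following Leighton and Rao [23], we repeatedly apply Lemma 6 and delete the smaller side, until at least $n/8$ nodes are gone. Before each step, both sides of the given bipartition still have at least $n/8$ nodes, so $\Phi^*\le10\phi$. Deleting a set $Z$ thus cuts capacity $O(\gamma^{-2})\,\phi|Z|/n$. At most $5n/8$ nodes are deleted in all, so we obtain an $O(\gamma^{-2})$-pseudo-approximation.

For (a), let $\gamma$ be a small multiple of $(\log n\log\log n)^{-\alpha}$. Then $j=O(\log\log n)$, and the assumed algorithm does have gain $\gamma$ on the instances of Lemma 6.

For (b), $\gamma$ and $j$ are constants, so we have an $R$-pseudo-approximation in polynomial time for a constant $R\ge1$. The rest is the standard recursion for width parameters. Let $H$ be a cubic graph with $n$ nodes and carving-width $\omega$, and let $T$ be a set of at least two nodes. Some edge of an optimal carving leaves at least $|T|/3$ nodes of $T$ on each side. Attach $100n$ new leaves to each node of $T$ by edges of capacity more than $R|E(H)|$, and run the pseudo-approximation. This gives a bipartition of $H$ that cuts at most $R\omega$ edges and has at least $|T|/10$ nodes of $T$ on each side.

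We now build a carving by recursively splitting pieces $Z$, starting from the whole node set. Let $T$ consist of the nodes of $Z$ with a neighbor outside $Z$, so that $|T|\ge\delta_H(Z)/3$. We take the better of two splits:

- Splitting off one node gives pieces with at most $\delta_H(Z)+3$ boundary edges.
- If $|T|\ge2$, splitting by the bipartition above gives nonempty pieces with at most $\frac{29}{30}\delta_H(Z)+R\omega$ boundary edges.

By induction, every piece has at most $30R\omega+3$ boundary edges. This is a constant-factor approximation of the carving-width, and Fact 3 applies. ■

Together with [1], part (b) settles the case of constant factors. Given Fact 3 and $\mathrm P\ne\mathrm{NP}$, MinSBCC has a polynomial-time $(a,b)$-approximation for constants $a,b\ge1$ exactly when $1/a+1/b\le1$.

## 5 Conclusion

We have improved the trade-off of [1] for every fixed $\lambda$, while still violating at most one constraint. In undirected graphs, the gain has exponent $1/4$, and lowering this exponent requires progress on balanced separators.

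Several questions remain. For directed graphs, our algorithm has exponent $1/2$, while Theorem 2 gives a barrier only at $1/4$. It would be interesting to close this gap, and to decide whether the factor $(\log\log N)^{1/4}$ is needed in the undirected case. Finally, the algorithm of [1] needs only one parametric flow computation, and we do not know whether our gain can be achieved at comparable cost.
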